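\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\edepth}{edepth}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sublinear Depth Cannot Always Be Amplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The computational depth of a string is the number of bits by which its shortest
description grows when the decoding time is bounded. It is known that a sequence
whose $n$-bit prefixes have depth $\eps n$, under every recursive time bound,
computes a sequence of depth $(1-\eps)n$. We show that no such amplification is
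guaranteed below the linear scale. For every computable, nondecreasing and
unbounded $g$ with $g(n)/n$ decreasing to $0$, there is a sequence of depth
$(1-o(1))g$ that computes no sequence of depth $(1+\eps)g$, for any $\eps>0$.

The same construction applies to the super deep sequences of Antunes, Matos, Souto
and Vit\'anyi. Every PA degree computes one, and some are neither high nor of PA
degree. However, a sequence can be deep at all the above rates $g$ at once and
still compute no super deep sequence.
\end{abstract}

\section{Introduction}

An object is deep if its concise descriptions take very long to unfold. Depth comes
in amounts, since we can count the extra bits that an impatient receiver must be
sent. For an infinite sequence this amount is easy to lower. If we move the bits
far apart and fill the gaps with zeros, then a prefix of length $n$ contains only a
few of them and has little depth. But nothing has really been lost, because a
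machine can delete the zeros again.

Is every shortage of depth of this kind? Suppose we are given a sequence whose
prefixes have depth $\sqrt n$, and we may process it for as long as we like. Can we
obtain a sequence of linear depth, or at least one of depth $2\sqrt n$? There are
reasons to expect so. Bennett's slow growth law restricts only fast computations,
and slow ones can create depth: Chaitin's $\Omega$ is shallow, yet it computes the
halting problem, which is deep. Moreover, at the linear scale the answer is known
to be yes. Depth $n/100$ can always be turned into depth $99n/100$.

The question is suggested by the work of Antunes, Matos, Souto and
Vit\'anyi~\cite{AMSV}, who treat depth as a density, by analogy with constructive
dimension. They call a sequence \emph{super deep} if this density is positive under
each recursive time bound. We ask whether a sequence with less depth is always a
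diluted form of a deeper one.

{\bf Results:}
We measure depth against a \emph{rate}, that is, a computable, nondecreasing and
unbounded function $g$ such that $g(n)/n$ is nonincreasing. For every rate $g=o(n)$
we build a sequence of depth $(1-o(1))g$ from which no Turing reduction obtains
depth $(1+\eps)g$ on almost all prefixes (Theorem~\ref{main}). So amplification is
guaranteed only for linear rates. It also follows that the sublinear rates are
ordered by computational power exactly as they are ordered by growth: depth $g$
always yields depth $h$ if and only if $\limsup h/g\le1$
(Corollary~\ref{order}).

We then turn to super deep sequences (Theorem~\ref{super}). They are computed by
all high degrees, by all PA degrees, and by some degrees of neither kind. On the
other hand, there is a sequence that is deep at every sublinear rate and computes
none of them.

{\bf Previous work:}
Logical depth and the slow growth law are due to Bennett~\cite{Ben}. Juedes,
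Lathrop and Lutz~\cite{JLL} found deep sequences in every high degree. The
difference $K^t-K$ was studied as a measure in its own right by Antunes {\it et
al.}~\cite{AFMV}.

The closest work is that of Moser and Stephan~\cite{MS}, who related the magnitude
of depth to Turing degrees. They proved the amplification of linear depth quoted
above, by showing that it characterizes the high degrees. They also showed that
depth of an unbounded nondecreasing recursive magnitude occurs in every PA degree,
and only in degrees that are high or diagonally nonrecursive. Hence the superlow
recursively enumerable deep set of Downey, McInerney and Ng~\cite{DMN} has no such
magnitude, as noted by Bienvenu and Porter~\cite{BP}. These results separate three
levels: unbounded, recursively unbounded and linear depth. We know of no published
separation of two sublinear rates in the Turing degrees.

The corresponding question for information was settled by Miller~\cite{Mil}, who
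built a sequence of constructive dimension $1/2$ that computes nothing of larger
dimension. Our obstacle is not a lack of information, since the sequences of
Theorem~\ref{main} can be taken of dimension $1$.

We borrow several ideas. Lemma~\ref{lower} concentrates a time bounded semimeasure
on the strings that survive a pruning, as in \cite[Theorem~9]{BP}. The use of rare
random waits is a form of the ``fireworks'' method of Kautz~\cite{Kau}; see
\cite{RS,BPa}. PA degrees are avoided by the majority vote of Jockusch and
Soare~\cite{JS}. Reserving a set of positive density for each time bound, as we do
in Section~\ref{sec.super}, goes back to Barzdin~\cite{Bar}.

\section{Preliminaries}

We follow the notation of \cite{AMSV} and refer to \cite{LV,DH} for background.
Sequences are infinite and binary. The $i$th bit of $\alpha$ is $\alpha^i$, for
$i\ge1$, and its prefix of length $n$ is $\alpha_n$. The set of sequences extending
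a string $x$ is $\Gamma_x$. Logarithms are binary.

A \emph{time bound} is a nondecreasing recursive function. Fix a universal prefix
machine $U$. Then $K(x)$ is the length of a shortest program for $x$, and $K^t(x)$
is the length of a shortest one that runs in at most $t(|x|)$ steps. We use
$\sum_x2^{-K(x)}\le1$ and the Coding Theorem: $K(x)\le-\log w(x)+O(1)$ for every
lower semicomputable $w\ge0$ with $\sum_xw(x)\le1$.

\begin{definition}
The \emph{computational depth} of $x$ is $\depth^t(x)=K^t(x)-K(x)$. A sequence
$\alpha$ is \emph{$g$-deep} if, for every time bound $t$, we have
$\depth^t(\alpha_n)\ge g(n)$ for almost all $n$. It is \emph{super deep} if, for
every time bound $t$, its dimensional depth
\[
\depth^t_{\dim}(\alpha)=\liminf_{n\to\infty}\frac{\depth^t(\alpha_n)}{n}
\]
is positive.
\end{definition}

This is the characterization of super deepness given in \cite[Section~6]{AMSV}.
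Notice that the positive value may depend on $t$.

An oracle machine $\Phi$ with oracle $\alpha$ writes its output $\Phi(\alpha)$ bit
by bit. We say that $\alpha$ \emph{computes} the sequence $\beta$, and write
$\beta\le_T\alpha$, if $\beta=\Phi(\alpha)$ for some $\Phi$. A sequence is
\emph{high} if it computes a function that eventually exceeds each recursive
function. It is \emph{of PA degree} if it computes a member of every nonempty
$\Pi^0_1$ class. In that case it computes a total $\{0,1\}$-valued extension of
every partial recursive $\{0,1\}$-valued function. It is \emph{hyperimmune-free} if
every function it computes is bounded by a recursive function.

\begin{theorem}[Theorem 4.1 and Corollary 5 in \cite{MS}]\label{ms}
A sequence that is $\eps n$-deep for some $\eps>0$ is high. A high sequence
computes a $(1-\eps)n$-deep sequence for every $\eps>0$.
\end{theorem}

\section{Extractable depth}

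\begin{definition}
A \emph{rate} is a computable function $g$ from the positive integers to the
positive reals that is nondecreasing and unbounded, and for which $g(n)/n$ is
nonincreasing. It is \emph{sublinear} if $g(n)/n\to0$. The \emph{depth of $\alpha$
at rate $g$} is
\[
\depth_g(\alpha)=\inf_t\,\liminf_{n\to\infty}\frac{\depth^t(\alpha_n)}{g(n)},
\]
where $t$ ranges over all time bounds.
\end{definition}

\begin{example}
Let $\beta$ carry the bit $\alpha^i$ at position $i^2$, and zeros elsewhere. For a
suitable $t$ we have $K^t(\beta_n)=O(\sqrt n)$. So $\beta$ is not super deep,
although it computes $\alpha$, which may be as deep as we
like.\footnote{This dilution preserves weak usefulness in the sense of \cite{JLL}.
Hence the claim in Section~6 of the arXiv version of \cite{AMSV}, that all weakly
useful sequences are super deep, does not hold as stated. We do not use it.}
\end{example}

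The next measure is not affected by such recodings.

\begin{definition}
The \emph{extractable depth} of $\alpha$ at rate $g$ is
$\edepth_g(\alpha)=\sup_{\beta\le_T\alpha}\depth_g(\beta)$.
\end{definition}

\begin{theorem}\label{main}
Let $g$ be a sublinear rate and let $N$ be an infinite recursive set of positive
integers. There is a sequence $\alpha$ with the following properties.

(i) $\depth_g(\alpha)=1$.

(ii) For every $\beta\le_T\alpha$ and every $\eps>0$ there is a time bound $t$ such
that $\depth^t(\beta_n)\le(1+\eps)g(n)$ for infinitely many $n\in N$.

\noindent In particular, $\edepth_g(\alpha)=1$.
\end{theorem}

The proof takes up Sections \ref{sec.con} and \ref{sec.sub}. We first draw the
consequences.

\begin{corollary}
For $g(n)=n$, the extractable depth of every sequence is $0$ or $1$. For a
sublinear rate $g$ and any computable real $c>0$, there is a sequence with
$\depth_g(\alpha)=\edepth_g(\alpha)=c$. In particular, for every sublinear rate $g$
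and every $\eps>0$, some $g$-deep sequence computes no $(1+\eps)g$-deep sequence.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{ms}, since $K^t(x)\le|x|+O(\log|x|)$ for
a suitable $t$. For the second, apply Theorem~\ref{main} to the rate $cg$. For the
third, take $1<c<1+\eps$.
\end{proof}

\begin{corollary}\label{order}
Let $g$ and $h$ be rates, with $g$ sublinear. Every $\alpha$ with
$\depth_g(\alpha)\ge1$ computes some $\beta$ with $\depth_h(\beta)\ge1$ if and only
if $\limsup_nh(n)/g(n)\le1$.
\end{corollary}

\begin{proof}
If the upper limit is at most $1$, take $\beta=\alpha$. Otherwise the set
$\{n:h(n)>(1+2\eps)g(n)\}$ is infinite for some rational $\eps>0$. It is
recursively enumerable, so it has an infinite recursive subset $N$. If $\alpha$ is
given by Theorem~\ref{main}, then every $\beta\le_T\alpha$ has
$\depth_h(\beta)\le(1+\eps)/(1+2\eps)<1$.
\end{proof}

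The following observation limits what can be asked of the sequence $\alpha$.

\begin{lemma}\label{hif}
If $\alpha$ is hyperimmune-free and $g$ is a rate, then $\depth_g(\alpha)$ is $0$
or $\infty$.
\end{lemma}

\begin{proof}
Let $c$ be a rational with $0<c<\depth_g(\alpha)$, and let $t$ be any time bound
large enough to make $K^t$ finite. For almost all $n$ there is a program for
$\alpha_n$ shorter than $K^t(\alpha_n)-cg(n)$. With oracle $\alpha$ we can search
for one, so its running time is at most $t'(n)$ for some time bound $t'$. Thus
$\depth^t(\alpha_n)\ge\depth^{t'}(\alpha_n)+cg(n)$ for almost all $n$. It follows
that $\depth_g(\alpha)\ge\depth_g(\alpha)+c$.
\end{proof}

Every nonempty $\Pi^0_1$ class has a hyperimmune-free member \cite{JS}, so no such
class consists of witnesses to Theorem~\ref{main}. Also, a sequence that is not
hyperimmune-free computes one that, under every time bound, has linear depth
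infinitely often \cite[Theorem~5.1]{MS}. So the inequality in (ii) cannot be
required for almost all integers $n$.

\section{A Common Construction}\label{sec.con}

Our sequences consist of random bits, among which we hide some check bits. A check
bit is a function of the bits before it, and this function is announced only after
a long computation. Each check then contributes one bit of depth. We choose the
function so that it hardly changes the distribution of any short output seen so
far. As a result, checks far out in the sequence cannot be gathered into a short
output.

\subsection{Checks}

We call the positive integers $k$ \emph{blocks}. Each block has a \emph{level}
$j(k)\ge1$, given by a recursive function that takes every positive value
infinitely often. Let $z=z^1z^2\ldots$ be independent random bits, where $z^k=1$
with probability $2^{-j(k)-3}$.

\begin{definition}
A \emph{check} consists of a position $i$, a function
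$f:\{0,1\}^{i-1}\to\{0,1\}$ and, optionally, a block $k$. If $k$ is present we say
that the check is \emph{masked by $z^k$}. The check is \emph{inactive} if it is
masked by $z^k$ and $z^k=1$, and \emph{active} otherwise. A string or sequence $x$
\emph{passes} the check if $x^i=f(x_{i-1})$.
\end{definition}

A set of checks at distinct positions defines a probability measure on pairs
$(\alpha,z)$. First draw $z$. Then draw the bits of $\alpha$ from left to right,
taking the bit that passes where there is an active check, and tossing a fair coin
elsewhere. We identify a set of sequences $\alpha$ with the corresponding set of
pairs.

A \emph{finite event} is a set of pairs determined by finitely many bits of
$\alpha$ and $z$. Its probability depends only on the checks at finitely many
positions. For a given finite set of checks, it is a rational number that we can
compute.

\begin{lemma}\label{balance}
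Let $\mu$ be the measure of a finite set of checks. Let $i$ be an unchecked
position, with $u$ unchecked positions below it. Suppose that a check is to be
added at $i$, with a prescribed mask or with none, and call the new measure $\mu'$.

(i) For any choice of its function, $\mu'\le2\mu$, and $\mu'(A)=\mu(A)$ if the
check is inactive throughout $A$.

(ii) Given at most $2^{i+2}$ finite events, we can compute $f$ so that, whichever
of $f$ and $1-f$ is used, each given event $A$ satisfies
\[
|\mu'(A)-\mu(A)|\le3\sqrt{i\,2^{-u}\mu(A)}.
\]
\end{lemma}

\begin{proof}
Let $C$ be the event that the new check is active. The density of $\mu'$ with
respect to $\mu$ is $1+(-1)^{\alpha^i+f(\alpha_{i-1})}$ on $C$, and $1$ outside
$C$. This gives (i). It also gives
\[
\mu'(A)-\mu(A)=\sum_{|x|=i-1}(-1)^{f(x)}d_x,\qquad
d_x=\mu(A\cap C\cap\Gamma_{x0})-\mu(A\cap C\cap\Gamma_{x1}).
\]
We have $|d_x|\le\mu(\Gamma_x)\le2^{-u}$ and $\sum_x|d_x|\le\mu(A)$, so
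$\sum_xd_x^2\le2^{-u}\mu(A)$. Choose $f$ uniformly at random. By Hoeffding's
inequality \cite{Hoe}, the signed sum exceeds $3(\sum_xd_x^2)^{1/2}$ in absolute
value with probability at most $2\exp(-9/2)$, and it exceeds $\sqrt i$ times this
amount with probability at most $2\exp(-9i/2)$. As $2^{i+3}\exp(-9i/2)<1$, some $f$
works for all the given events, and exhaustive search finds one. Replacing $f$ by
$1-f$ only changes the sign of each sum.
\end{proof}

\subsection{Installing the checks}

List all Turing machines, with indices $e\ge1$. Let $T_e(k)$ be the least $s\ge k$
such that machine $e$ halts within $s$ steps on each of the inputs $1,\ldots,k$,
and let $T_e(k)=\infty$ if there is none. Then $T_e$ is nondecreasing and the
relation $T_e(k)\le s$ is decidable. Call $e$ \emph{total} if $T_e$ is always
finite. Every recursive function is bounded by $T_e$ for some total $e$. Put
\[
b(k,s)=|\{e\le j(k):T_e(k)\le s\}|.
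\]
Fix also an effective list $(\Phi_j,\sigma_j)_{j\ge1}$ in which each pair of an
oracle machine and a string occurs infinitely often.

\begin{definition}
A \emph{layout} consists of a recursive sequence $1\le m_1<m_2<\cdots$ and pairwise
disjoint finite sets $B_{k,e}$ of positive even integers, for $k\ge1$ and
$0\le e\le k+1$, whose lists of elements are computable from $k$ and $e$. The sets
$B_{k,e}$ are the \emph{batches} of block $k$.
\end{definition}

The construction takes a layout and runs in one of two modes, \emph{plain} or
\emph{masked}. The idea is as follows. We do not know which machines are total, so
we give block $k$ a new batch of checks whenever one of the times $T_e(k)$ is
reached. This is enough for Section~\ref{sec.super}, which uses the plain mode. For
Theorem~\ref{main} it creates too much depth, since the late batches add up.

The masked mode removes the excess. Once $\Phi_j$ has shown $m_k$ output bits on
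most oracles extending $\sigma_j$, we may guess the final value of $b(k,s)$. If
$z^k=1$, all later batches of the block are switched off except one, which is
postponed until the guess is reached. A guess that is too low is noticed and
repaired. A guess that is too high is never noticed, and may leave the block
without depth. We arrange that level $j$ ends with at most $j$ guesses that are too
high and, when it matters, with $2^j$ correct ones. The bias of $z^k$ is chosen
between these two scales.

Formally, a block may at some stage be \emph{recorded}, and at that moment it may
be \emph{taken}. A taken block is \emph{held} until it is \emph{released}, if that
ever happens. A held block has a \emph{target}, which is our guess, and it is
either \emph{open} or \emph{closed}. We write $\mu$ for the measure of the checks
added so far. Stage $s=1,2,\ldots$ has three steps.

\begin{enumerate}
\item For all $1\le e\le k\le s$ with $T_e(k)=s$, install $B_{k,e}$. Its checks are
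masked by $z^k$ if the mode is masked and $k$ is held. No other checks are ever
masked.

\item For a block $k$ of level $j$, let $V_{k,s}$ be the set of
$\alpha\in\Gamma_{\sigma_j}$ on which $\Phi_j$ writes at least $m_k$ bits within
$s$ steps. Record the least unrecorded $k\le s$ with
$\mu(V_{k,s})>\mu(\Gamma_{\sigma_j})/2$, where $j=j(k)$, if there is one.

To record $k$, choose a bit $\psi(k)$ that equals the $k$th output bit on at least
half of $V_{k,s}$, as measured by $\mu$. For $y\in\{0,1\}^{m_k}$ define
\begin{align*}
E_k&=\{(\alpha,z):\alpha\in V_{k,s},\ \Phi_j(\alpha)^k=\psi(k),\ z^k=1\},\\
E_{k,y}&=\{(\alpha,z)\in E_k:\Phi_j(\alpha)_{m_k}=y\},\\
P_k(y)&=\mu(E_{k,y})+2^{-m_k}.
\end{align*}
These are never redefined. If fewer than $2^j$ held blocks of level $j$ are closed,
take $k$ and declare it open. Its target is $j$ if no other block of level $j$ is
open. Otherwise it is one less than the least target of such a block.

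\item Go through the held blocks $k$, writing $a$ for the target of $k$. If $k$ is
open and $b(k,s)\ge a$, close $k$ and install $B_{k,0}$. Next, if $b(k,s)>a$, or if
a check at a position $\le8j(k)$ has been added since $k$ was recorded, release $k$
and install $B_{k,k+1}$.
\end{enumerate}

A block with target $0$ is closed in the stage in which it is taken. So between
stages the open blocks of level $j$ have distinct targets in $\{1,\ldots,j\}$.
Hence at most $2^j+j$ blocks of level $j$ are held at any moment.

It remains to say how to \emph{install} a batch at stage $s$. Start with the
weights
\[
w(x)=\sum\{2^{-|p|}:U(p)=x\text{ in at most }s\text{ steps}\},
\]
which have finite support and sum at most $1$. Treat the positions $i$ of the batch
one by one. Apply Lemma~\ref{balance}(ii) to the events
\[
E_{k,y}\quad(k\text{ recorded},\ m_k<i)\qquad\text{and}\qquad
E_k\quad(k\text{ held},\ j(k)<i).
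\]
There are fewer than $2^i+2^{i+1}$ of them. When the check is added, update the
weight of each $x$ with $|x|\ge i$: double it if $x$ passes, and set it to $0$ if
not. The totals obtained for $f$ and for $1-f$ average to the old total. Use one of
the two functions for which the total does not increase.

The construction is effective, and no batch is installed twice. Let $\nu$ be the
measure of all the checks ever added. On each finite event, $\mu$ eventually equals
$\nu$. From now on, ``almost every'' pair or sequence refers to $\nu$. When $k$ is
recorded no check is yet masked by $z^k$, so $z^k$ is independent of $\alpha$ under
$\mu$. At that moment, with $j=j(k)$, we therefore have
\begin{equation}\label{mass}
\mu(E_k)\ge\tfrac14\,2^{-j-3}\,\mu(\Gamma_{\sigma_j}),\qquad\sum_yP_k(y)\le2.
\end{equation}

A block that is taken and never released is called \emph{good} if it is eventually
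closed, and \emph{stuck} otherwise.

\begin{lemma}\label{finite}
Only finitely many blocks of level $j$ are taken, and at most $j$ of them are
stuck. If all blocks of level $j$ are recorded, then at least $2^j$ of them are
good.
\end{lemma}

\begin{proof}
We consider only blocks of level $j$. Suppose that infinitely many are taken, and
let $a$ be the largest target assigned infinitely often. We claim that, for all
large $k$, we have $b(k,s)\le a$ at every stage $s$. This is clear if $a=j$. If
$a<j$, then whenever the target $a$ is assigned some block with target $a+1$ is
open. There are finitely many such blocks, so one of them, say $k_0$, stays open
forever. For $k\ge k_0$ we get $b(k,s)\le b(k_0,s)\le a$, as claimed.

Only finitely many checks are added at positions $\le8j$. So all but finitely many
blocks with target $a$ are never released. This contradicts the bound $2^j+j$ on
the number of held blocks.

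At most $j$ blocks are stuck, because their targets are distinct and positive.
Finally, after some stage no block is taken, closed or released. If a block is
recorded after that stage, it is not taken, so at least $2^j$ held blocks are
closed. They are good.
\end{proof}

\subsection{The depth of the sequence}

\begin{lemma}\label{lower}
Suppose that a batch $B$ of block $k$ is installed at a stage $s\ge t(n)$, and that
$\alpha$ passes its checks. Then
\[
\depth^t(\alpha_n)\ge|B\cap[1,n]|-3k-O(1),
\]
where the constant depends only on the layout and the mode.
\end{lemma}

\begin{proof}
Let $w_{k,e}$ be the weights at the end of the installation of $B_{k,e}$, or $0$ if
that batch is never installed. The function $\sum_{k,e}8^{-k}w_{k,e}$ is lower
semicomputable and has sum at most $\sum_k(k+2)8^{-k}<1$. By the Coding Theorem,
$K(x)\le-\log w_{k,e}(x)+3k+O(1)$. During the installation of $B$, the weight of
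$\alpha_n$ starts at no less than $2^{-K^t(\alpha_n)}$. It is doubled
$|B\cap[1,n]|$ times and is otherwise unchanged.
\end{proof}

In the plain mode almost every $\alpha$ passes all the checks. In the masked mode
enough of them remain active.

\begin{lemma}\label{late}
For almost every $\alpha$ the following holds. For each total $e$ and all large
$k$, the sequence $\alpha$ passes the checks of some batch of block $k$ that is
installed at a stage $\ge T_e(k)$.
\end{lemma}

\begin{proof}
Almost surely $\alpha$ passes all active checks. Since $\sum_jj2^{-j-3}<\infty$,
Lemma~\ref{finite} and the Borel--Cantelli lemma show that almost surely $z^k=0$
for all but finitely many stuck $k$. Fix such a pair $(\alpha,z)$, a total $e$ and
a large $k$.

The batch $B_{k,e}$ is installed at stage $T_e(k)$. If $k$ is not held at that
moment, this batch is active. If $k$ is held and is released afterwards, we can use
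$B_{k,k+1}$. If $k$ is stuck, then $z^k=0$ and $B_{k,e}$ is active.

There remains the case that $k$ is good. By Lemma~\ref{finite} we have $j(k)\ge e$,
since $k$ is large. Let $s$ be the stage at which $k$ is closed. As $k$ is never
released, $b(k,\cdot)$ does not increase after stage $s$. But $T_e(k)$ is finite,
so $T_e(k)\le s$, and we can use $B_{k,0}$.
\end{proof}

\subsection{The depth of what it computes}

A reduction may be partial, and its running time need not have a recursive bound.
The next lemma shows that good blocks nevertheless catch it infinitely often.

\begin{lemma}\label{catch}
Let $X$ be a Borel set of sequences with $\nu(X)>0$, and suppose that
$\Phi(\alpha)$ is infinite for all $\alpha\in X$. There is a recursive set $R$ of
blocks, all of them recorded and with $\Phi_{j(k)}=\Phi$, such that with positive
probability $\alpha\in X$ and $(\alpha,z)\in E_k$ for infinitely many good
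$k\in R$.
\end{lemma}

\begin{proof}
By regularity of the measure there is a string $\sigma$ with
$\nu(X\cap\Gamma_\sigma)>0.99\gamma$, where $\gamma=\nu(\Gamma_\sigma)$. Let
$J=\{j:(\Phi_j,\sigma_j)=(\Phi,\sigma)\}$ and $R=\{k:j(k)\in J\}$. For $k\in R$ the
sets $V_{k,s}$ increase with $s$ and cover $X\cap\Gamma_\sigma$. So one of them has
$\nu$-measure greater than $\gamma/2$. It is a finite event, so the inequality in
step~2 holds for $k$ at all large stages. Hence $k$ is recorded.

Let $j\in J$ with $8j\ge|\sigma|$. By Lemma~\ref{finite} there is a set $G_j$ of
exactly $2^j$ good blocks of level $j$. Let $k\in G_j$. Every check added after $k$
is recorded has a position $i>8j$, since otherwise $k$ would be released. This has
three consequences.

First, $\mu(\Gamma_\sigma)=\gamma$ when $k$ is recorded. Second,
Lemma~\ref{balance}(ii) is applied to $E_k$ at every later check. There $u\ge i/2$,
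because only even positions are checked. So (\ref{mass}) gives, as $j\to\infty$,
\[
\nu(E_k)\ge2^{-j-5}\gamma-\sum_{i>8j}3\sqrt i\,2^{-i/4}=2^{-j-5}\gamma-o(2^{-j}).
\]
Third, no check at a position $\le|\sigma|$ is masked by $z^k$. So the bits $z^k$
with $k\in G_j$ are jointly independent of $\Gamma_\sigma$, and
$\nu(E_k\cap E_{k'})\le2^{-2j-6}\gamma$ for distinct $k,k'\in G_j$.

Let $F_j=\bigcup_{k\in G_j}E_k$. By inclusion and exclusion,
\[
\nu(F_j)\ge\frac{\gamma}{32}-\frac{\gamma}{128}-o(1)>0.02\gamma
\]
for large $j\in J$. So the pairs that lie in infinitely many $F_j$ form a subset of
$\Gamma_\sigma$ of measure at least $0.02\gamma$. Its intersection with $X$ has
measure at least $0.01\gamma$.
\end{proof}

\begin{lemma}\label{weak}
Almost every $\alpha$ is neither high nor of PA degree.
\end{lemma}

\begin{proof}
For a machine $\Phi$, let $X$ be the set of $\alpha$ such that $\Phi(\alpha)$ is
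infinite and the time taken to write $k$ bits eventually exceeds each recursive
function of $k$. Every high sequence lies in one of these countably many sets.
Suppose that $\nu(X)>0$ and take $R$ from Lemma~\ref{catch}. The stage $s_k$ at
which $k$ is recorded is a recursive function on $R$. On $E_k$, the machine writes
$m_k\ge k$ bits within $s_k$ steps. This happens infinitely often for some
$\alpha\in X$, a contradiction.

Now let $X$ be the set of $\alpha$ such that $\Phi(\alpha)$ is an infinite
extension of the partial recursive function $1-\psi$. Every sequence of PA degree
lies in one of these sets. But $X$ is disjoint from each $E_k$ with
$\Phi_{j(k)}=\Phi$. So $\nu(X)=0$ by Lemma~\ref{catch}.
\end{proof}

\begin{lemma}\label{upper}
Suppose that the set of checked positions has density $0$, and let $0<\eps\le1$.
For a recorded block $k$, let $L_k$ be the number of checks at positions
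$\le(1+\eps)m_k$ that are added after $k$ is recorded and are not masked by $z^k$.
Then, for almost every $\alpha$ and every $\beta\le_T\alpha$, there is a time bound
$t$ such that
\[
\depth^t(\beta_{m_k})\le L_k+3k\quad\text{for infinitely many good }k.
\]
\end{lemma}

\begin{proof}
Let $k$ be a large recorded block, $m=m_k$ and $A=E_{k,y}$. We follow the quantity
$\mu(A)+2^{-m}$, which equals $P_k(y)$ when $k$ is recorded. By
Lemma~\ref{balance}(i), a check masked by $z^k$ leaves it unchanged, and each of
the $L_k$ checks in the statement at most doubles it. Any other check has a
position $i>(1+\eps)m$. There $u=i-o(i)$ by the density assumption, so
$m-u\le-\eps i/3$ when $k$ is large. By Lemma~\ref{balance}(ii), the quantity grows
by at most
\[
3\sqrt{i\,2^{m-u}}\,\sqrt{2^{-m}\mu(A)}\le3\sqrt i\,2^{-\eps i/6}\,(\mu(A)+2^{-m}).
\]
For large $k$ we have $\prod_{i>m}(1+3\sqrt i\,2^{-\eps i/6})\le2$. Therefore
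\[
\nu(E_{k,y})\le2^{L_k+1}P_k(y)\quad\text{for all }y\in\{0,1\}^{m_k}.
\]
The events $E_{k,y}$ with $P_k(y)<2^{-K(y)-L_k-k}$ thus have total probability at
most $2^{1-k}\sum_y2^{-K(y)}\le2^{1-k}$. By the Borel--Cantelli lemma, almost every
pair satisfies, for all large recorded $k$,
\begin{equation}\label{below}
(\alpha,z)\in E_{k,y}\ \Longrightarrow\ K(y)\ge-\log P_k(y)-L_k-k.
\end{equation}

Fix $\Phi$, and let $X$ be the Borel set of $\alpha$ for which $\beta=\Phi(\alpha)$
is infinite and violates the conclusion. Suppose that $\nu(X)>0$ and take $R$ from
Lemma~\ref{catch}. By (\ref{mass}), the strings $y$ of length $m_k$ have a prefix
code with lengths $\lceil-\log P_k(y)\rceil+1$. We describe $y$ by giving $k$ in
unary, followed by the code word of $y$. The decoder finds the code by running the
construction until $k$ is recorded. Since $R$ is recursive and all its blocks are
recorded, a single time bound $t$ covers these programs for all $k\in R$. So
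\begin{equation}\label{above}
K^t(y)\le-\log P_k(y)+k+O(1)\qquad(k\in R,\ |y|=m_k).
\end{equation}
By Lemma~\ref{catch}, some pair with $\alpha\in X$ satisfies (\ref{below}) and lies
in $E_k$ for infinitely many good $k\in R$. Take $y=\beta_{m_k}$ for such a $k$.
Subtracting (\ref{below}) from (\ref{above}) gives
$\depth^t(y)\le L_k+2k+O(1)$, which contradicts $\alpha\in X$.
\end{proof}

\section{Sequences of sublinear depth}\label{sec.sub}

We now choose batches that have about $g(n)$ positions below $n$. Since $g$ is
sublinear, there is room for an unbounded number of them side by side.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The layout.} As $g(n)/n$ is nonincreasing,
\begin{equation}\label{slope}
g(n')-g(n)\le(n'-n)\,g(n)/n\qquad(n'\ge n).
\end{equation}
In particular $g(n+2)-g(n)\to0$. So for each large integer $r$ we can compute an
even number $v_r$ with $|g(v_r)-r|<1/4$. These numbers increase with $r$ and form a
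recursive set $S$. Its counting function $S(n)=|S\cap[1,n]|$ equals $g(n)+O(1)$. By
(\ref{slope}), the gap from $v\in S$ to the next element of $S$ exceeds
$v/(2g(v))$.

Choose a recursive sequence $\ell_0,\ell_1,\ldots$ in $N$ such that
\[
\ell_{r+1}>2\ell_r,\qquad g(\ell_{r+1})>(r+1)\ell_r,\qquad
\ell_r>4(r+2)^3g(\ell_r).
\]
Put $m_k=\ell_{3k+2}$ and, for $0\le e\le k+1$,
\[
B_{k,e}=\{v+2(k^2+e):v\in S,\ \ell_{3k}<v\le\ell_{3k+4}\}.
\]
We have $k^2\le k^2+e<(k+1)^2$, and the gap after $v$ exceeds $2(3k+2)^3$. So an
element of $B_{k,e}$ lies strictly between $v$ and the next element of $S$. It
therefore determines $v$, $k$ and $e$, and the batches are disjoint.

If $\ell_{3k}<n\le\ell_{3k+3}$, only the blocks up to $k$ have positions $\le n$.
The number of these positions is at most $(k+1)^2S(n)=O(n/k)$. So the union of the
batches has density $0$.

Run the construction in the masked mode. Take $\alpha$ that satisfies
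Lemma~\ref{late}, and also Lemma~\ref{upper} for every rational $\eps\in(0,1]$.

\emph{The lower bound.} Given $t$, choose a total $e$ with
$T_e(k)\ge t(\ell_{3k+4})$ for all $k$. Let $\ell_{3k+1}<n\le\ell_{3k+4}$, with $k$
large. Each batch of block $k$ has at least $S(n)-S(\ell_{3k})-1$ positions
$\le n$. Moreover, $k\le\ell_{3k}<g(n)/(3k+1)$. Lemmas \ref{late} and \ref{lower}
give
\[
\depth^t(\alpha_n)\ge S(n)-S(\ell_{3k})-3k-O(1)=(1-o(1))g(n).
\]
Hence $\depth_g(\alpha)\ge1$.

\emph{The upper bound.} Let $k$ be good. We count the checks that contribute to
$L_k$. The blocks after $k$ contribute none, since their positions exceed
$\ell_{3k+3}>2m_k$. The blocks before $k$ have all their positions below
$\ell_{3k+1}+2k^2$, which is $o(g(m_k))$. Block $k$ itself is held from the moment
it is recorded and is never released. So its only later batch that is not masked by
$z^k$ is $B_{k,0}$. Using (\ref{slope}) we get
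\[
L_k+3k\le S(\lfloor(1+\eps)m_k\rfloor)+o(g(m_k))\le(1+\eps+o(1))\,g(m_k).
\]
As $m_k\in N$ and $\eps$ can be taken arbitrarily small, Lemma~\ref{upper} gives
(ii). The case $\beta=\alpha$ of (ii) completes the proof of (i).
\end{proof}

In this proof $\nu(\Gamma_x)\le2^{-|x|+o(|x|)}$, because the checks have density
$0$. By the Borel--Cantelli lemma, almost every $\alpha$ has $K(\alpha_n)/n\to1$.
So the sequence can be taken of constructive dimension $1$.

\section{Super deep sequences}\label{sec.super}

A super deep sequence has linear depth under each time bound, but the constant may
tend to $0$ as the time bound grows. We show that this puts it strictly between the
linear and the sublinear rates in computational power.

\begin{theorem}\label{super}
(i) There is a nonempty $\Pi^0_1$ class of super deep sequences, with a member that
is neither high nor of PA degree.

(ii) There is a sequence $\alpha$ that has $\depth_g(\alpha)=\infty$ for every
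sublinear rate $g$ and computes no super deep sequence.
\end{theorem}

\begin{proof}
Both parts use the plain mode, with $m_k=2^k$ and
$B_{k,0}=B_{k,k+1}=\emptyset$. The sequences that pass all the checks then form a
$\Pi^0_1$ class $\mathcal P$ with $\nu(\mathcal P)=1$. For $1\le e\le k$, let
$D_{k,e}$ be the set of odd multiples of $2^e$ between $2^{k+1}$ and $2^{k+2}$.
These sets are disjoint, and $|D_{k,e}|=2^{k-e}$.

(i) Take $B_{k,e}=D_{k,e}$. Given $t$, choose a total $e$ with
$T_e(k)\ge t(2^{k+3})$ for all $k$. Let $\alpha\in\mathcal P$, $k\ge e$ and
$2^{k+2}\le n<2^{k+3}$. By Lemma~\ref{lower},
\[
\depth^t(\alpha_n)\ge2^{k-e}-3k-O(1).
\]
So $\depth^t_{\dim}(\alpha)\ge2^{-e-3}$, and $\alpha$ is super deep. By
Lemma~\ref{weak}, almost every member of $\mathcal P$ is neither high nor of PA
degree.

(ii) Let $r_e(k)$ be the least $r\ge1$ with $T_e(r)>k$. It is computable from $e$
and $k$, and is at most $k+1$. Let $B_{k,e}$ consist of the first
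$\lfloor2^{k-e}/r_e(k)\rfloor$ elements of $D_{k,e}$.

If $e$ is total, then $r_e(k)\to\infty$. If it is not, then $T_e(k)=\infty$ for all
large $k$. The number of checks between $2^{k+1}$ and $2^{k+2}$ is at most
\[
2^k\sum_{e\,:\,T_e(k)<\infty}\frac{2^{-e}}{r_e(k)},
\]
and the sum tends to $0$ by dominated convergence. So the checked positions have
density $0$. Apply Lemma~\ref{upper} with $\eps=1$, and note that $L_k=o(m_k)$. For
almost every $\alpha\in\mathcal P$, each $\beta\le_T\alpha$ has
$\depth^t_{\dim}(\beta)=0$ for some $t$. Fix such an $\alpha$.

Let $g$ be a sublinear rate and $t$ a time bound. Since $g(n)/n$ is computable and
decreases to $0$, there is a recursive function $\kappa$ such that
$g(2^{k+3})<2^k/r^2$ whenever $k\ge\kappa(r)$. Choose a total $e$ with
\[
T_e(r)\ge\max\{t(2^{r+3}),\kappa(r+1)\}\quad\text{for all }r.
\]
Let $2^{k+2}\le n<2^{k+3}$, with $k$ large, and put $r=r_e(k)$. Then $r\ge2$ and
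$k\ge T_e(r-1)\ge\kappa(r)$, so $g(n)<2^k/r^2$. Using $r\le k+1$,
Lemma~\ref{lower} gives
\[
\depth^t(\alpha_n)\ge\frac{2^{k-e}}{r}-3k-O(1)\ge\frac{2^{k-e-1}}{r}
>2^{-e-1}\,r\,g(n).
\]
As $r\to\infty$ with $n$, we conclude that $\depth_g(\alpha)=\infty$.
\end{proof}

\begin{corollary}
Each of the following properties of a sequence implies the next, and none of the
implications can be reversed.
\begin{enumerate}
\item It computes an $\eps n$-deep sequence for some $\eps>0$.
\item It is high or of PA degree.
\item It computes a super deep sequence.
\item It computes a sequence that is $g$-deep for every sublinear rate $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{ms}, property 1 is highness, and there are low PA degrees
\cite{JS}. Theorems \ref{ms} and \ref{super}(i) show that 2 implies 3 and that the
converse fails. Property 3 implies 4 by the definitions, and the converse fails by
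Theorem~\ref{super}(ii).
\end{proof}

\end{document}
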